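# A Short Convergence Proof for a Predictor-Corrector Smoothing Method for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the global and local convergence theorems of Engelke and Kanzow for their predictor-corrector smoothing method, applied to a linear program whose constraint matrix has full row rank. For each of their four smoothing functions, every accumulation point of the iterates is optimal. For the smoothed minimum function, the smoothing parameter tends to zero quadratically if the iterates converge to a strictly complementary point, which need not be the only solution. We obtain this rate by rearranging the predictor equation and applying the Cauchy-Schwarz inequality once. No error bound is used, and three of the five original assumptions are dropped. A little additional linear algebra shows that the rate is even cubic in this setting.

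**Key Words.** Linear programs, smoothing method, strict complementarity, global convergence, quadratic convergence, cubic convergence.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full row rank, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We are concerned with the linear program

$$\min c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0 \tag{1}$$

and its dual

$$\max b^T\lambda\quad\text{s.t.}\quad A^T\lambda+s=c,\ s\ge0. \tag{2}$$

A triple $w=(x,\lambda,s)$ solves both problems exactly when

$$A^T\lambda+s=c,\qquad Ax=b,\qquad x_i\ge0,\ s_i\ge0,\ x_is_i=0\quad(i=1,\dots,n). \tag{3}$$

Smoothing methods write (3) as a nonsmooth equation $\Phi(w)=0$. They take Newton-type steps based on smooth approximations $\Phi_\tau$ while driving the parameter $\tau$ to zero, see, e.g., [1, 2, 4, 5, 6, 13]. The usual proofs of fast local convergence need uniformly bounded inverse Jacobians, a requirement that excludes linear programs with more than one solution.

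Tseng [17] showed how error bounds can replace this requirement. Building on his analysis, Engelke and Kanzow [8] proved two convergence theorems for a predictor-corrector method with iterates $w^k$ and parameters $\tau_k$. The first [8, Theorem 4.2] says that, for each of four smoothing functions, all accumulation points of $\{w^k\}$ solve (3). The second and harder one [8, Theorem 5.8] says that $\tau_{k+1}=O(\tau_k^2)$ under five assumptions:

- (i) the smoothed minimum function is used;
- (ii) $w^0$ satisfies the linear equations in (3);
- (iii) the neighbourhood parameter $\beta$ exceeds $2\sqrt n$;
- (iv) $\tau_k\to0$;
- (v) $\{w^k\}$ converges to a strictly complementary point.

Fast local convergence was later established for related algorithms by the same authors [9, 10] and by Huang, Qi, and Sun [12]. We are not aware of a shorter proof of the theorem from [8] than the original one.

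That proof takes six lemmas. It identifies the optimal partition with the Goldman-Tucker theorem and derives an error bound from Robinson's theorem on polyhedral multifunctions [15]. Its main technical step then shows that the predictor direction has length $O(\tau_k)$. This length is multiplied by a bound $O(\tau_k)$ on certain entries of the Jacobian.

Our starting point is that these entries are already of order $\tau_k^2$. The predictor direction therefore does not have to be $O(\tau_k)$. It only has to be small compared with the gaps $|x_i^k-s_i^k|$, and a comparison with the limit point shows that it is. One elementary lemma thus replaces all six, and it gives $\tau_{k+1}=o(\tau_k^2)$ under (i) and (v) alone, for every $\beta>0$ allowed by the algorithm. With a different comparison point, the same lemma gives $\tau_{k+1}=O(\tau_k^3)$. We also shorten the global proof by removing its case distinction.

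Several ingredients are known. The orthogonality relation between the predicted point and a solution is used in [8, Lemma 5.5], following [17]. Combining orthogonality with a diagonal scaling is a standard interior-point technique; see [14, 18] for quadratic convergence without nondegeneracy in that setting. Our scaling factors are familiar companions of the smoothed minimum function, see, e.g., [7, Section 3]. What we add is the form (11) of the predictor equation and the observation that it makes the error bound unnecessary. None of our proofs relies on a result from these papers.

Sections 2 and 3 recall the smoothing functions and the algorithm. Global convergence is proved in Section 4, and the local rates in Section 5. Section 6 notes what remains open.

As for notation, $\|\cdot\|$ is the Euclidean norm, $\xi_+:=\max\{0,\xi\}$, and $M^\dagger$ is the pseudoinverse of a matrix $M$. We write $\mathcal F$ for the affine space of all triples with $A^T\lambda+s=c$ and $Ax=b$, with no sign conditions. Any $w,\bar w\in\mathcal F$ satisfy

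$$(x-\bar x)^T(s-\bar s)=-(Ax-A\bar x)^T(\lambda-\bar\lambda)=0. \tag{4}$$

## 2 Smoothing Functions

The method may be run with any of the following functions.

**Example 2.1** *For $\tau\ge0$ and a fixed $\theta\in(0,1)$, let $\varphi_\tau(\xi,\zeta)$ be one of*

*(a)* $\xi+\zeta-\sqrt{(\xi-\zeta)^2+4\tau^2}$,

*(b)* $\xi+\zeta-\sqrt{\xi^2+\zeta^2+2\tau^2}$,

*(c)* $\theta\big(\xi+\zeta-\sqrt{\xi^2+\zeta^2+2\tau^2}\big)+(1-\theta)\sqrt{\xi_+^2\zeta_+^2+2\tau^2}$,

*(d)* $\theta\big(\xi+\zeta-\sqrt{(\xi-\zeta)^2+4\tau^2}\big)+(1-\theta)\sqrt{\xi_+^2\zeta_+^2+4\tau^2}$.

Function (a) is the *smoothed minimum function* of Chen and Harker, Kanzow, and Smale [4, 13, 16]; it has $\varphi_0(\xi,\zeta)=2\min\{\xi,\zeta\}$. Function (b) is the smoothed Fischer-Burmeister function [11, 13], and (c), (d) are penalized versions [3, 8].

In all four cases, $\varphi_0(\xi,\zeta)$ has the same sign as $\min\{\xi,\zeta\}$. Hence, setting

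$$\Phi_\tau(w):=\begin{pmatrix}A^T\lambda+s-c\\ Ax-b\\ \big(\varphi_\tau(x_i,s_i)\big)_{i=1}^n\end{pmatrix},\qquad \Phi:=\Phi_0,$$

we see that (3) is equivalent to $\Phi(w)=0$. Clearly, $\Phi_\tau(w)$ is continuous in $(w,\tau)$. We need three further standard facts.

**Lemma 2.2** *Let $\kappa:=2\sqrt n$. For each function from Example 2.1, the following hold.*

*(a) $\|\Phi_\tau(w)-\Phi_{\tau'}(w)\|\le\kappa|\tau-\tau'|$ for all $w$ and all $\tau,\tau'\ge0$.*

*(b) For $\tau>0$, the Jacobian $\Phi_\tau'(w)$ is nonsingular, and the Newton direction $N_\tau(w):=-\Phi_\tau'(w)^{-1}\Phi_\tau(w)$ is continuous in $(w,\tau)$.*

*(c) If $\tau>0$, $\Phi_\tau(w)\ne0$ and $\sigma\in(0,1)$, then all sufficiently small $t>0$ satisfy*

$$\|\Phi_\tau(w+tN_\tau(w))\|^2<(1-2\sigma t)\|\Phi_\tau(w)\|^2. \tag{5}$$

**Proof.** (a) Every square root in Example 2.1 is Lipschitz in $\tau$ with constant $2$, and hence so is $\varphi_\tau$.

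(b) For $\tau>0$, the partial derivatives of $\varphi_\tau$ with respect to $\xi$ and $\zeta$ are positive and continuous in $(\xi,\zeta,\tau)$. Suppose $\Phi'_\tau(w)\Delta w=0$. The last block row gives $\Delta s=-D\Delta x$ with a positive definite diagonal matrix $D$. The first two give $\Delta x^T\Delta s=0$ as in (4). Thus $\Delta x=\Delta s=0$, and $\Delta\lambda=0$ by the rank assumption. So the Jacobian is nonsingular and continuous, and $N_\tau(w)$ is continuous as well.

(c) The two sides agree at $t=0$, where their derivatives are $-2\|\Phi_\tau(w)\|^2$ and $-2\sigma\|\Phi_\tau(w)\|^2$, respectively. □

## 3 Predictor-Corrector Smoothing Method

Given $\beta>0$, call a pair $(w,\tau)$ with $\tau\ge0$ *admissible* if

$$\|\Phi_\tau(w)\|\le\beta\tau.$$

With this terminology, Algorithm 3.1 of [8] reads as follows.

**Algorithm 3.1** *(Engelke and Kanzow)*

**(S.0)** *(Initialization)* Choose $\rho,\sigma\in(0,1)$, $\varepsilon\ge0$, and $w^0$, $\tau_0>0$, $\beta>0$ such that $(w^0,\tau_0)$ is admissible. Set $k:=0$.

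**(S.1)** *(Termination)* Stop if $\|\Phi(w^k)\|\le\varepsilon$.

**(S.2)** *(Predictor)* Determine $w^{k,+}$ from

$$\Phi_{\tau_k}'(w^k)(w^{k,+}-w^k)=-\Phi(w^k), \tag{6}$$

and stop if $\Phi(w^{k,+})=0$. Otherwise, let $\eta_k$ be the largest of the numbers $\tau_k,\rho\tau_k,\rho^2\tau_k,\dots$ for which $(w^{k,+},\eta_k)$ is *not* admissible, and put

$$(\hat w^k,\hat\tau_k):=\begin{cases}(w^k,\tau_k)&\text{if }\eta_k\ge\rho\tau_k,\\ (w^{k,+},\eta_k/\rho)&\text{otherwise.}\end{cases}$$

**(S.3)** *(Corrector)* Let $\hat t_k\in\{1,\rho,\rho^2,\dots\}$ be maximal such that $w^{k+1}:=\hat w^k+\hat t_kN_{\hat\tau_k}(\hat w^k)$ satisfies

$$\|\Phi_{\hat\tau_k}(w^{k+1})\|^2\le(1-2\sigma\hat t_k)\|\Phi_{\hat\tau_k}(\hat w^k)\|^2. \tag{7}$$

Let $\gamma_k\in\{1,\rho,\rho^2,\dots\}$ be maximal such that $(w^{k+1},(1-\gamma_k)\hat\tau_k)$ is admissible, and put $\tau_{k+1}:=(1-\gamma_k)\hat\tau_k$.

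**(S.4)** *(Update)* Increase $k$ by one and return to (S.1).

This is the same method as in [8]. The case $\eta_k=\tau_k$ is the one in which the first predictor test of [8] fails; otherwise $\eta_k=\rho^{\ell_k+1}\tau_k$ in the notation used there. Condition (7) is the Armijo rule for $\frac12\|\Phi_{\hat\tau_k}\|^2$ with the directional derivative written out. The positivity of $\beta$ is used tacitly in [8].

We check that all steps can be carried out.

**Proposition 3.2** *Algorithm 3.1 is well-defined, all pairs $(w^k,\tau_k)$ are admissible, and*

$$\tau_{k+1}\le\hat\tau_k\le\min\{\tau_k,\eta_k/\rho\}. \tag{8}$$

**Proof.** Let $(w^k,\tau_k)$ be admissible with $\tau_k>0$. System (6) is solvable by Lemma 2.2 (b). If $\Phi(w^{k,+})\neq0$, then $\eta_k$ exists by continuity, and $(\hat w^k,\hat\tau_k)$ is admissible by construction.

If $\Phi_{\hat\tau_k}(\hat w^k)=0$, then $\hat t_k=1$; otherwise $\hat t_k$ exists by Lemma 2.2 (c). In both cases $\|\Phi_{\hat\tau_k}(w^{k+1})\|<\beta\hat\tau_k$, so $\gamma_k$ exists by continuity. If $\tau_{k+1}=0$, then $\Phi(w^{k+1})=0$ and the method stops. Finally, (8) can be read off from the updates. □

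Since the convergence theorems are asymptotic statements, we assume from now on that the algorithm does not stop. In particular, $\tau_k>0$ for all $k$.

## 4 Global Convergence

The following theorem contains Proposition 4.1 and Theorem 4.2 of [8]. The ingredients are those of the original proof, but a single chain of inequalities replaces its two cases.

**Theorem 4.1** *Let $\varphi_\tau$ be any function from Example 2.1, and let $w^*$ be an accumulation point of $\{w^k\}$. Then $\tau_k\to0$, and $w^*$ solves (3).*

**Proof.** By (8), $\tau_k$ decreases to some $\bar\tau\ge0$. If $\bar\tau=0$, admissibility and continuity give $\Phi(w^*)=0$, as desired.

Suppose $\bar\tau>0$, so that $\tau_{k+1}/\tau_k\to1$. The second alternative in (S.2) gives $\tau_{k+1}\le\rho\tau_k$. Hence $(\hat w^k,\hat\tau_k)=(w^k,\tau_k)$ for all large $k$, and $\gamma_k\to0$. For large $k$, the value $\gamma_k/\rho$ is therefore rejected in (S.3), i.e., $(w^{k+1},(1-\gamma_k/\rho)\tau_k)$ is not admissible. Together with Lemma 2.2 (a) and (7), this yields

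$$\beta\tau_k-(\beta+\kappa)\frac{\gamma_k}{\rho}\tau_k\ \le\ \|\Phi_{\tau_k}(w^{k+1})\|\ \le\ \|\Phi_{\tau_k}(w^k)\|\ \le\ \beta\tau_k.$$

So both norms tend to $\beta\bar\tau>0$. It follows that $\Phi_{\bar\tau}(w^*)\ne0$ and, by (7), that $\hat t_k\to0$.

By Lemma 2.2 (c), some fixed $t=\rho^\ell$ satisfies the strict inequality (5) at $(w^*,\bar\tau)$. By Lemma 2.2 (b), it does so at all nearby pairs. Thus $\hat t_k\ge\rho^\ell$ for infinitely many $k$, a contradiction. □

## 5 Quadratic Convergence

In this section, $\varphi_\tau$ is the smoothed minimum function from Example 2.1 (a).

Fix an iteration $k$, and rename the variables in each pair by

$$(u_i,v_i):=\begin{cases}(x_i,s_i)&\text{if }x_i^k<s_i^k,\\ (s_i,x_i)&\text{otherwise.}\end{cases}$$

This renaming is determined by $w^k$, but we apply it to other triples as well. It turns $w^k$, $w^{k,+}$ and a comparison point $\bar w$ into $(u^k,v^k)$, $(u^+,v^+)$ and $(\bar u,\bar v)$, respectively. Both $\varphi_\tau$ and the scalar product in (4) are unaffected by such swaps. We call

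$$g^k:=v^k-u^k=\big(|x_i^k-s_i^k|\big)_{i=1}^n$$

the vector of *gaps*. The whole local analysis rests on the following estimate for a single iteration.

**Lemma 5.1** *Let $\delta>0$ and $\bar w\in\mathcal F$ satisfy*

$$\min_i g_i^k\ge\delta,\qquad \tau_k\le\delta\min\Big\{1,\frac{\beta}{8\sqrt n}\Big\},\qquad \bar u=0,\qquad \|g^k-\bar v\|\le\frac\delta5. \tag{9}$$

*Then*

$$\tau_{k+1}\le\frac{4}{\rho\beta\delta^2}\,\|g^k-\bar v\|\,\tau_k^2. \tag{10}$$

**Proof.** We omit the index $k$ and put

$$r_i:=\sqrt{g_i^2+4\tau^2}\le\sqrt5\,g_i,\qquad h_i:=\frac{r_i+g_i}2\ge\delta,\qquad\text{so that}\qquad \frac{r_i-g_i}2=\frac{\tau^2}{h_i}.$$

*Step 1: The predictor equation.* The first two block rows of (6) say that $w^+\in\mathcal F$. The remaining rows are

$$\Big(1+\frac{g_i}{r_i}\Big)(u_i^+-u_i)+\Big(1-\frac{g_i}{r_i}\Big)(v_i^+-v_i)=-2u_i.$$

Since the two coefficients add up to $2$, this is the same as $(r_i+g_i)u_i^+=(r_i-g_i)(g_i-v_i^+)$. With $z_i:=(g_i-v_i^+)/h_i$, we obtain

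$$u_i^+=\frac{\tau^2}{h_i}z_i,\qquad v_i^+=g_i-h_iz_i. \tag{11}$$

*Step 2: Orthogonality.* Apply (4) to $w^+$ and $\bar w$. Because $\bar u=0$, we get

$$0=\sum_{i=1}^n u_i^+(v_i^+-\bar v_i)=\tau^2\Big(\sum_{i=1}^n z_i\,\frac{g_i-\bar v_i}{h_i}-\|z\|^2\Big).$$

The Cauchy-Schwarz inequality and (11) now give

$$\|z\|\le\frac{\|g-\bar v\|}{\delta}\le\frac15,\qquad \|u^+\|\le\frac{\tau^2}{\delta^2}\|g-\bar v\|. \tag{12}$$

*Step 3: The new parameter.* By (11) and (12),

$$d_i:=v_i^+-u_i^+=g_i-r_iz_i\ge\big(1-1/\sqrt5\big)g_i\ge\delta/2.$$

For $\eta=\eta_k$, this implies

$$|\varphi_\eta(u_i^+,v_i^+)-2u_i^+|=\sqrt{d_i^2+4\eta^2}-d_i\le\frac{2\eta^2}{d_i}\le\frac{4\eta^2}{\delta}\le\frac{\beta\eta}{2\sqrt n},$$

where the last inequality uses $\eta\le\tau$ and (9). Since $(w^+,\eta)$ is not admissible and $w^+\in\mathcal F$, we conclude that

$$\beta\eta<\|\Phi_\eta(w^+)\|\le2\|u^+\|+\beta\eta/2.$$

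Thus $\eta<4\|u^+\|/\beta$, and (10) follows from (8) and (12). □

Taking the limit of the iterates as the comparison point gives the main result. It contains [8, Theorem 5.8].

**Theorem 5.2** *Let $\varphi_\tau$ be the smoothed minimum function, and suppose that $\{w^k\}$ converges to a point $w^*$ with $x_i^*+s_i^*>0$ for all $i$. Then $\tau_k\to0$ and*

$$\tau_{k+1}=o(\tau_k^2).$$

*In particular, $\{\tau_k\}$ converges to zero Q-quadratically.*

**Proof.** By Theorem 4.1, $\tau_k\to0$ and $w^*$ solves (3). So each pair $(x_i^*,s_i^*)$ has one zero and one positive entry. For large $k$, the smaller entry of $(x_i^k,s_i^k)$ is in the position of the zero. Hence $\bar w:=w^*\in\mathcal F$ has

$$\bar u=0,\qquad\bar v=x^*+s^*=\lim_{k\to\infty}g^k.$$

With $\delta:=\frac12\min_i(x_i^*+s_i^*)$, the conditions (9) hold for all large $k$, and (10) gives $\tau_{k+1}/\tau_k^2\to0$. □

This completes the proof of the two convergence theorems of [8]. The rest of the section is a supplement.

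Lemma 5.1 imposes no sign conditions on $\bar w$, so a closer comparison point can be found by solving linear equations. This improves the rate. It also covers the variant mentioned in [8] after Assumption 5.1, in which the iterates need not converge. The passage to finitely many linear systems below is an elementary version of the argument behind [15].

**Theorem 5.3** *Let $\varphi_\tau$ be the smoothed minimum function. Suppose that $\tau_k\to0$ and $\liminf_{k\to\infty}(x_i^k+s_i^k)>0$ for all $i$, as is the case under the assumptions of Theorem 5.2. Then*

$$\tau_{k+1}=O(\tau_k^3).$$

**Proof.** Admissibility and Lemma 2.2 (a) give $2\|u^k\|\le\|\Phi(w^k)\|\le(\beta+\kappa)\tau_k$. Since $g^k=x^k+s^k-2u^k$, there is a $\delta>0$ with $\min_ig_i^k\ge\delta$ for all large $k$.

For $I\subseteq\{1,\dots,n\}$, write $M_Iw=q$ for the linear system

$$A^T\lambda+s=c,\qquad Ax=b,\qquad 2x_i=0\ \ (i\in I),\qquad 2s_i=0\ \ (i\notin I),$$

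with the last $n$ equations ordered by $i$. For $I_k:=\{i\mid x_i^k<s_i^k\}$, we have $M_{I_k}w^k-q=\Phi(w^k)\to0$. If a set $I$ occurs infinitely often among the $I_k$, then $q$ lies in the range of $M_I$, because this range is closed. For large $k$, every $I_k$ is such a set, and hence

$$\bar w^k:=w^k-M_{I_k}^\dagger\Phi(w^k)$$

solves $M_{I_k}w=q$. In other words, $\bar w^k\in\mathcal F$ and $\bar u^k=0$. As there are only finitely many matrices $M_I$,

$$\|g^k-\bar v^k\|\le\|u^k\|+\|w^k-\bar w^k\|=O(\tau_k).$$

So (9) holds for all large $k$, and (10) gives the assertion. □

## 6 Concluding Remarks

For the smoothed minimum function and a strictly complementary limit, the quadratic convergence of the Engelke-Kanzow method follows from the identities (11) and the orthogonality relation (4). An estimate of error-bound type enters only for the cubic rate, and there it concerns linear equations alone.

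Two questions raised in [8] are not settled here. We do not show that the iterates automatically converge to a strictly complementary solution. Nor do we obtain a local rate for the functions (b)–(d) of Example 2.1, since (11) depends on the particular form of the minimum function.
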